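\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Lap}{\mathscr{L}}
\newcommand{\V}{\mathcal{V}}

\title{Second-Order Graph Scattering Determines Every Molecule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph scattering features of the Coulomb matrix predict molecular energies accurately, but it has not been known how much of a molecule they retain. We construct an untrained edge-level scattering transform that determines every three-dimensional molecule up to isometry, symmetric and degenerate molecules included. The transform uses the modulus as its non-linearity and the Coulomb Laplacian as its only interaction between atoms. Its depth is bounded by an absolute constant, and $6n+1$ coefficients suffice for $n$ atoms. Filters have to act on both sides of the edge signal: with left multiplication alone, two molecules of four atoms remain inseparable at every depth. The proof rests on a rigidity theorem in electrostatics. Equal charges on a circle all experience the same potential only if they form a vertex-transitive polygon, and systems of coaxial, mutually equipotential rings are determined by their potentials. As further consequences, node-level scattering is complete for molecules with a distinguished axis, and scattering of order $d-1$ is complete in $\R^d$.
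\end{abstract}

\section{Introduction}

Scattering transforms \cite{Mallat} alternate fixed linear filters with a pointwise modulus. They were carried over to graphs by means of graph wavelets \cite{Zou,Gama,Gao}. Koke and Kutyniok \cite{KK} replaced the wavelets by arbitrary functions of normal operators, proved stability bounds in this generality, and allowed the input to be an edge signal or a higher order tensor. In their strongest experiment, the Coulomb matrix of a molecule \cite{Rupp} serves both as the graph and as the edge-level input. Kernel regression on the resulting features, together with node-level ones, predicts QM7 atomization energies with a mean absolute error of $3.4$ kcal/mol. Node-level features alone give $11.3$ kcal/mol. Stability cannot account for this gap, since it only says that similar molecules have similar features. For regression one also needs \emph{completeness}: different molecules must have different features.

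Natural molecular descriptors often fail this test. The eigenvalues of the Coulomb matrix are incomplete \cite{Moussa}, and so is message passing on interatomic distances \cite{PC}. Complete invariants of point clouds were given in \cite{WK,Nigam}. Delle Rose et al.\ \cite{DR} showed that the Weisfeiler--Leman test on $(d-1)$-tuples is complete in $\R^d$, and Hordan et al.\ \cite{Hordan} realized the case $d=3$ by networks that multiply hidden matrices with each other. Li et al.\ \cite{Li} proved that in $\R^3$ it is enough to mark each atom in turn and pass distance-dependent messages. Most recently, Dym et al.\ \cite{DADM} obtained a complete message passing architecture with equivariant vector features.

Each of these complete methods has access to coordinates, or can weight a neighbour by a rich family of functions of its distance. A graph filter offers a single weighted sum. From a group of atoms it receives their total Coulomb potential, and very different groups can create the same potential. The earlier proofs therefore do not apply to scattering, and the loss of information is real (Remark \ref{sporadic}). To our knowledge, no completeness theorem for all molecules was available for a network of this linear type, or for any molecular scattering transform, including that of \cite{Eickenberg}.

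We show that the single Coulomb sum is enough. Section \ref{setting} fixes the setting, and Section \ref{transform} defines a scattering transform within the framework of \cite{KK}. Section \ref{rigidity} contains the geometric core, two rigidity theorems for point charges. Section \ref{completeness} states the main result: at a depth independent of $n$, a list of $6n+1$ scattering coefficients determines every molecule with at most $n$ atoms. It also shows that neither the second order nor the two-sided action of the filters can be dropped. Section \ref{orders} treats node-level and higher order input. All proofs are in the appendices.

\section{Molecules as Graph Signals}\label{setting}

\paragraph{Molecules:} A \textbf{molecule} $M=(x_i,Z_i)_{i=1}^n$ consists of $n\geq2$ distinct positions $x_i\in\R^3$ and positive integer charges $Z_i$. Two molecules are \textbf{congruent} if an isometry, possibly reversing orientation, maps one onto the other and preserves charges. A descriptor is \textbf{complete} on a set of molecules if it agrees on two of them exactly when they are congruent.

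\paragraph{Coulomb Matrix and Laplacian:} With $r_{ij}=|x_i-x_j|$, the Coulomb matrix has entries
\[
C_{ij}=Z_iZ_j/r_{ij}\quad(i\neq j),\qquad C_{ii}=\tfrac12Z_i^{2.4}.
\]
Two molecules are congruent if and only if their Coulomb matrices agree after relabelling. We write $d_i=\sum_{j\neq i}C_{ij}$ for the degrees and
\[
(\mathcal Lf)_i=d_if_i-\sum_{j\neq i}C_{ij}f_j,\qquad \Lap=\mathcal L/\lambda_{\max}(\mathcal L)
\]
for the Laplacian and its rescaled version. Let $\delta_0$ be the indicator function of $\{0\}$. The graph is connected, so $\Pi:=\delta_0(\Lap)$ is the averaging matrix with all entries $1/n$.

\paragraph{Two-Sided Functional Calculus:} An edge signal is a matrix $F\in\CC^{n\times n}$. The edge-level filters in the experiment of \cite{KK} are functions of $F\mapsto\Lap F$. We call such filters \textbf{one-sided}, and use instead
\[
\Delta F:=\Lap F+\ii F\Lap .
\]
Left and right multiplication by $\Lap$ are commuting self-adjoint maps, so $\Delta$ is normal. Its eigenvalues are $\lambda+\ii\mu$ with $\lambda,\mu\in\sigma(\Lap)\subseteq[0,1]$.

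\section{The Two-Sided Scattering Transform}\label{transform}

\paragraph{Filters:} For $\omega\in\CC^5$ and $\lambda,\mu\in[0,1]$ set
\[
g_\omega(\lambda+\ii\mu)=\omega_1+\omega_2\lambda+\omega_3\delta_0(\lambda)+\omega_4\delta_0(\mu)+\omega_5\delta_0(\lambda)\delta_0(\mu),
\]
and extend $g_\omega$ by zero. The associated filter is
\begin{equation}\label{filter}
g_\omega(\Delta)F=\omega_1F+\omega_2\Lap F+\omega_3\Pi F+\omega_4F\Pi+\omega_5\Pi F\Pi .
\end{equation}
Thus right multiplication is used only to form row averages.

\paragraph{Paths and Coefficients:} A \textbf{path} of length $N$ is a tuple $\boldsymbol\omega=(\omega^0,\omega^1,\dots,\omega^N)\in\CC\times(\CC^5)^N$. Let $F^0$ be the Coulomb matrix with its diagonal multiplied by $|\omega^0|$. With the modulus taken entrywise, define
\[
F^t=\big|g_{\omega^t}(\Delta)F^{t-1}\big|\quad(1\leq t\leq N),\qquad S_{\boldsymbol\omega}(M)=\frac1{n^2}\sum_{i,j}F^N_{ij}.
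\]
The \textbf{scattering coefficient} $S_{\boldsymbol\omega}$ is invariant under congruence. Given $\Lap$, it is computed with $N$ matrix products.

\paragraph{Relation to the General Framework:} Finitely many such paths lie in a generalized graph scattering transform of depth $N+2$ in the sense of \cite{KK}. Its connecting operators are identities, its non-linearity is the modulus, and its output generating functions are constantly $1$. In the first layer the normal operator is the orthogonal projection onto diagonal matrices, and in all later layers it is $\Delta$. Up to the factor $1/n$, the number $S_{\boldsymbol\omega}$ is the first entry of the norm-based aggregation of \cite{KK}.

\section{Electrostatic Rigidity}\label{rigidity}

For a finite set $B\subset\R^d$, the \textbf{potential} of $B$ at $x$ is
\[
V_B(x)=\sum_{y\in B\setminus\{x\}}\frac1{|x-y|}.
\]
A network whose messages are potentials stops learning about a group of atoms once all potentials are constant on it. We have to understand the configurations in which this happens. The first result, proved in Appendix \ref{pfcircle}, settles the case of one circle.

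\begin{Thm}\label{circle}
Let $D$ be a finite subset of a circle. Then $V_D$ is constant on $D$ if and only if $D$ is a regular polygon or the union of two regular polygons with the same number of vertices.
\end{Thm}

A point counts as a regular $1$-gon and an antipodal pair as a regular $2$-gon. The theorem concerns equal potentials and assumes no balance of forces. Equilibria of forces on lines and circles are studied in \cite{GK}, where one looks at an extremal gap. We look at an extremal \emph{midpoint} of a gap, which leads to a majorization inequality.

To pass to several circles, write $\R^d=\R^{d-2}\times\R^2$ and call $\R^{d-2}\times\{0\}$ the \textbf{axis}. A point has cylindrical coordinates $(z,\rho,\theta)$, and $O(2)$ acts on the second factor.

\begin{Def}
A \textbf{ring system} is a finite subset of $\R^d$ with a partition into labelled classes, such that $z$ and $\rho$ are constant on each class and $V_B$ is constant on $D$ for all classes $B,D$, including $B=D$. Its \textbf{data} are the values $z,\rho$ and the size of each class, together with all the constants $V_B(D)$.
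\end{Def}

\begin{Thm}\label{rings}
If two ring systems have the same data, then one element of $O(2)$ maps each class of the first onto the corresponding class of the second.
\end{Thm}

The proof is in Appendix \ref{pfrings}. Both theorems hold, with the same proofs, for every kernel $|x-y|^{-s}$ with $s>0$.

\begin{Rem}\label{sporadic}
The classes of a ring system need not be orbits of a symmetry group. Place a triangle at the angles $\{0,\pm2\pi/3\}$ on one circle and a pair at the angles $\pm a$ on another. For a suitable $a\in(\pi/3,\pi/2)$, the pair creates the same potential at all three vertices (Appendix \ref{pfrings}). This is a ring system, although the vertices have different lists of distances to the pair. So potentials cannot simulate the distance-based tests of \cite{DR,Li}.
\end{Rem}

Ring systems arise from the following refinement procedure. Give atom $i$ of a molecule in $\R^d$ the colour $c_0(i)=(Z_i,z_i,\rho_i)$. A \textbf{class of round $t$} is the set $D_{t,\kappa}$ of positions of all atoms with $c_t=\kappa$. The next colour of an atom records its old colour and the potential of every class:
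\begin{equation}\label{refine}
c_{t+1}(i)=\big(c_t(i),\ \kappa\mapsto V_{D_{t,\kappa}}(x_i)\big).
\end{equation}
Colours defined in this way can be compared between molecules. Appendix \ref{pfrounds} proves:

\begin{Lem}\label{rounds}
Let two molecules in $\R^d$ with at most $n$ atoms have the same multiset of colours $c_T$. Suppose that $T\geq n$, or that $T\geq646$ and some class of round $0$ lies off the axis and has at most five atoms. Then an element of $O(2)$ maps one molecule onto the other and preserves charges.
\end{Lem}

\section{Completeness Guarantees}\label{completeness}

Column $j$ of an edge signal describes the molecule as seen from atom $j$. The line through this atom and the centroid is an axis, and the filters \eqref{filter} carry out the refinement \eqref{refine} about this axis in all columns at once. This gives our main result, proved in Appendix \ref{pfmain}.

\begin{Thm}\label{main}
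Let $n\geq2$ and $N\geq\min\{n+4,\,650\}$. For Lebesgue-almost every choice of paths $\boldsymbol\omega_1,\dots,\boldsymbol\omega_{6n+1}$ of length $N$, the descriptor
\[
\Psi(M)=\big(S_{\boldsymbol\omega_1}(M),\dots,S_{\boldsymbol\omega_{6n+1}}(M)\big)\in\R^{6n+1}
\]
is complete on the set of all molecules with at most $n$ atoms.
\end{Thm}

The exceptional null set consists of filters. No molecule is excluded. In particular, one may draw a single sequence of independent Gaussian paths of length $650$. Almost surely, for every $n$, its first $6n+1$ coefficients are complete for $n$ atoms. The number of coefficients is asymptotically optimal up to a factor of two: near a generic molecule with $n\geq3$ atoms the congruence classes form a manifold of dimension $3n-6$, and such a manifold has no continuous injection into a Euclidean space of lower dimension.

Completeness yields a converse to stability. It also shows that a Gaussian kernel regressor, as used in \cite{KK}, meets no approximation barrier on these features.

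\begin{Cor}\label{holder}
Let $\Psi$ be as in Theorem \ref{main}. Fix $n$ charges and $0<r_0<r_1$, and let $\mathcal K$ consist of the molecules with these charges and all distances in $[r_0,r_1]$. Put $\operatorname{dist}(M,\widetilde M)=\min_P\|C-P\widetilde CP^\top\|_F$, the minimum being over permutation matrices. There are $c_1,c_2,\alpha>0$, depending on $\Psi$ and $\mathcal K$, with
\[
c_1\operatorname{dist}(M,\widetilde M)^\alpha\leq\|\Psi(M)-\Psi(\widetilde M)\|\leq c_2\operatorname{dist}(M,\widetilde M)\qquad(M,\widetilde M\in\mathcal K).
\]
Every continuous congruence-invariant function on $\mathcal K$ is a uniform limit of finite linear combinations of the functions $\exp(-\|\Psi(\cdot)-\Psi(M')\|^2)$, $M'\in\mathcal K$.
\end{Cor}

The next result, proved in Appendix \ref{pflimits}, shows why the transform has the form it has.

\begin{Thm}\label{limits}
\leavevmode
\begin{enumerate}
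\item[(a)] There are two non-congruent molecules, each with two carbon and two nitrogen atoms, that one-sided filters cannot separate. Precisely, apply to $C$ any finite sequence of one-sided filters, entrywise functions and rescalings of the diagonal. The two resulting matrices have the same multiset of entries.
\item[(b)] There are two non-congruent molecules of six carbon atoms that no sequence of node-level filters $g(\Lap)$ and pointwise functions separates, if the input at an atom depends only on its charge and on the multiset of its distances to the other atoms.
\end{enumerate}
\end{Thm}

Part (b) is a simple instance of the degeneracies found by Pozdnyakov and Ceriotti \cite{PC}. Part (a) has a different cause. Off the diagonal of $C$, a change of charges can be offset by a change of distances, and a single column contains only one diagonal entry.

\section{Node-Level and Higher Order Scattering}\label{orders}

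\paragraph{Node-Level Input:} Theorem \ref{rings} holds for every axis, so second order is needed only when no axis is available. Given an axis in $\R^3$, write $|M|$ for the number of atoms and define the node signals
\[
f^0_i=\big|\omega^0\cdot(|M|,Z_i,d_i,z_i,\rho_i)\big|,\qquad f^t=\big|(\omega^t_1+\omega^t_2\mathcal L+\omega^t_3\Pi)f^{t-1}\big|,
\]
where $\omega^0\in\CC^5$, $\omega^t\in\CC^3$, and the dot is the bilinear pairing. The coefficient of the path is the mean of $f^N$.

\begin{Thm}\label{node}
Let $N\geq n+1$. For almost every choice of $6n+1$ such paths, the coefficients determine every molecule with at most $n$ atoms up to the action of $O(2)$.
\end{Thm}

This applies to all planar molecules, with the normal line through the centroid as axis. It also applies to all molecules whose centre of charge differs from the centroid, with the oriented line through these two points as axis.

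\paragraph{Higher Order Input:} For molecules in $\R^d$ with $d\geq3$, we use tensors of order $k=d-1$ and the input
\[
F^0_{i_1\dots i_k}=\Big|\sum_{a<b}\big(\omega_{ab}C_{i_ai_b}+\omega'_{ab}\delta_{i_ai_b}\big)\Big| .
\]
Let $\Lap^{(1)}$ denote $\Lap$ acting on the first index, and let $\Pi^{(a)}$ average over index $a$. A filter is a complex linear combination of the identity, $\Lap^{(1)}$, the maps $\Pi^{(1)},\dots,\Pi^{(k)}$, and their product $\Pi^{(1)}\cdots\Pi^{(k)}$. All of these are functions of the normal operator $\Lap^{(1)}+\ii\sum_{a\geq2}2^{-a}\Pi^{(a)}$. Paths and coefficients are defined as before.

\begin{Thm}\label{higher}
Let $N\geq\min\{n+4,\,650\}$. For almost every choice of $2dn+1$ paths of order $d-1$, the coefficients are complete on all molecules in $\R^d$ with at most $n$ atoms.
\end{Thm}

Both theorems are proved in Appendix \ref{pforders}. The order $d-1$ is the one at which \cite{DR} establishes completeness of the full Weisfeiler--Leman test. Here the same order suffices with one scalar channel per path, one linear interaction acting on one index, and plain averages.

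\section{Discussion}

Edge-level scattering of the Coulomb matrix loses no geometric information once its filters can tell the diagonal apart and form row averages. Earlier complete architectures draw their power from coordinates or from expressive messages. Our results show that the Coulomb interaction alone is enough, because the configurations on which it stalls are rigid. Since distance-based message passing can compute the colours \eqref{refine}, the completeness of the tuple test of \cite{DR} and of the node-marking scheme of \cite{Li} also follows, though not with their smaller numbers of rounds.

Several limitations remain. The filters are generic members of the family \eqref{filter}, rather than the trigonometric filters tested in \cite{KK}. The constant $650$ is not optimized, the exponent in Corollary \ref{holder} is not explicit, and we report no experiments. Theorem \ref{limits} shows that the node-level and the one-sided edge-level features of \cite{KK} are each incomplete for all filters. It leaves open whether their concatenation can be made complete. Finally, our proof of Theorem \ref{circle} does not cover the Gaussian kernel.

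\appendix

\section{Proof of Theorem \ref{circle}}\label{pfcircle}

\begin{proof}
The listed sets are orbits of dihedral groups, so $V_D$ is constant on them. Conversely, let $V_D$ be constant on $D$ and let $m=|D|$. We may assume $m\geq3$. List the angles of $D$ as an increasing sequence $(\theta_i)_{i\in\ZZ}$ with $\theta_{i+m}=\theta_i+2\pi$. Define
\[
w(t)=\frac1{\sin(t/2)}-1\quad(0<t\leq\pi),\qquad w(t)=0\quad(t\geq\pi).
\]
On a circle of radius $\rho$, the potential at $\theta_i$ is
\begin{equation}\label{lifted}
\frac1{2\rho}\Big(m-1+\sum_{j\in\ZZ\setminus\{i\}}w(|\theta_j-\theta_i|)\Big).
\end{equation}
The function $w$ is continuously differentiable. On $(0,\pi)$ we have $w''=(2\sin^{-3}(t/2)-\sin^{-1}(t/2))/4$, which is positive and strictly decreasing.

\paragraph{An extremal midpoint:} The sequence $y_i=\theta_i+\theta_{i+1}-4\pi i/m$ is periodic. Let $i$ be any index at which it is minimal. For $k\geq1$ put
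\[
g=\theta_{i+1}-\theta_i,\qquad \ell_k=\theta_i-\theta_{i-k},\qquad r_k=\theta_{i+1+k}-\theta_{i+1}.
\]
Grouping $\theta_{i-K},\dots,\theta_{i+K+1}$ into consecutive pairs gives, for every $K\geq1$,
\begin{equation}\label{major}
P_K:=\sum_{k=1}^K(r_k-\ell_k)=\sum_{j=i-K}^{i+K+1}\theta_j-(K+1)(\theta_i+\theta_{i+1})=\sum_{l=0}^K(y_{i-K+2l}-y_i)\geq0 .
\end{equation}
The linear terms cancel because $\sum_{l=0}^K(2l-K)=0$.

\paragraph{Comparing the two ends of the gap:} Let $\psi(t)=w(t)-w(t+g)$. This function is continuously differentiable, positive on $(0,\pi)$ and zero on $[\pi,\infty)$. Almost everywhere on $(0,\pi)$ we have $\psi''(t)=w''(t)-w''(t+g)>0$. Hence $\psi$ is convex, and $\psi'$ is strictly increasing on $(0,\pi]$. By \eqref{lifted}, equality of the potentials at $\theta_i$ and $\theta_{i+1}$ means
\begin{equation}\label{balance}
\sum_{k\geq1}\big(\psi(\ell_k)-\psi(r_k)\big)=0 .
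\end{equation}
Since $m\geq3$, we have $\ell_1+g+r_1\leq2\pi$. If $r_1\geq\pi$, then all $\psi(r_k)$ vanish while $\psi(\ell_1)>0$, contradicting \eqref{balance}. So $r_1<\pi$. The numbers $s_k=-\psi'(r_k)$ are therefore non-increasing, eventually zero, and satisfy $s_1>s_2$. As in the classical proof of the Tomi\'c--Weyl inequality \cite{MOA}, convexity and summation by parts give
\[
0=\sum_{k\geq1}\big(\psi(\ell_k)-\psi(r_k)\big)\geq\sum_{k\geq1}s_k(r_k-\ell_k)=\sum_{K\geq1}(s_K-s_{K+1})P_K\geq(s_1-s_2)P_1 .
\]
Thus $P_1=y_{i-1}+y_{i+1}-2y_i=0$, and $i+1$ is also a minimizing index. By induction $y$ is constant. This says $\theta_{j+2}-\theta_j=4\pi/m$ for all $j$. If $m$ is even, the points with even and with odd index form two regular $(m/2)$-gons. If $m$ is odd, the sequence of gaps has periods $2$ and $m$, so it is constant.
\end{proof}

For the kernel $|x-y|^{-s}$ one takes $w=u^s-1$ on $(0,\pi]$, where $u=1/\sin(t/2)$. Then $w''=\frac s4((s+1)u^{s+2}-su^s)$ is again positive and strictly decreasing in $t$.

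\section{Proof of Theorem \ref{rings}}\label{pfrings}

Angles are taken modulo $2\pi$, and $|\varphi|\in[0,\pi]$ denotes the angular distance to $0$. Consider two coaxial circles of positive radius, possibly equal. The inverse distance between a point on one and a point on the other, at relative angle $\theta$, is $f(\cos\theta)$, where
\[
f(x)=\gamma(c-x)^{-1/2}.
\]
The constants $\gamma>0$ and $c\geq1$ depend only on the two circles, and do so symmetrically. We use only that all derivatives of $f$ are positive on $(-1,1)$ and that $f$ is holomorphic for $\operatorname{Re}x<1$.

The monotonicity in the next lemma is known \cite{BE}. We include a short proof that also gives convexity.

\begin{Lem}\label{periodize}
For $k\geq1$ we have $\sum_{l=1}^kf(\cos(\theta+2\pi l/k))=h_k(\cos k\theta)$, where $h_k$ is strictly increasing and strictly convex on $[-1,1]$. It is finite, except that $h_k(1)=\infty$ if $c=1$.
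\end{Lem}

\begin{proof}
Let $T_k$ be the Chebyshev polynomial and let $t=\cos k\theta$. The numbers $x_l=\cos(\theta+2\pi l/k)$ are the roots of $T_k-t$, so the sum is a function $h_k(t)$. For $|t|<1$ the roots are simple and lie in $(-1,1)$. Differentiation gives
\[
h_k'(t)=\sum_l\frac{f'(x_l)}{T_k'(x_l)}=\frac1{2\pi\ii}\oint\frac{f'(\zeta)\,d\zeta}{T_k(\zeta)-t},\qquad h_k''(t)=\frac1{2\pi\ii}\oint\frac{f'(\zeta)\,d\zeta}{(T_k(\zeta)-t)^2},
\]
with a contour around the roots. We have $T_k(\zeta)-t=2^{k-1}\prod_l(\zeta-x_l)$. So the integrals are positive multiples of the divided differences of $f'$ at the nodes $x_l$, each taken once in the first case and twice in the second. By the mean value theorem for divided differences, both are positive. The endpoints follow by continuity.
\end{proof}

\begin{Lem}\label{pair}
Let $h=h_k$, let $0\leq a<\pi/2$, and put $W(\varphi)=h(\cos(\varphi-a))+h(\cos(\varphi+a))$.
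\begin{enumerate}
\item[(i)] If $|\varphi|<|\varphi'|$ and $|\varphi|+|\varphi'|\geq2a$, then $W(\varphi)>W(\varphi')$.
\item[(ii)] Suppose $W$ is constant on a regular $q$-gon with $q\geq2$. Then either $q=2$ and the polygon is $\Sigma_2:=\{\pm\pi/2\}$, or $q=3$, $a>\pi/3$ and the polygon is $\Sigma_3:=\{0,\pm2\pi/3\}$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) As $W$ is even, assume $0\leq\varphi<\varphi'\leq\pi$. Write $u=\cos(\varphi-a)$ and $v=\cos(\varphi+a)$, and define $u',v'$ likewise. Then $u\geq v$ and $u'\geq v'$. The hypotheses give $|\varphi-a|\leq\varphi'-a$ and $\varphi'>a$. Hence $u\geq u'$, and $W(\varphi')$ is finite. Moreover
\[
u+v=2\cos a\cos\varphi>2\cos a\cos\varphi'=u'+v'.
\]
If $v\geq v'$, strict monotonicity of $h$ proves the claim. Otherwise $v<v'\leq u'<u$ and $u-u'>v'-v$. Since $h$ is convex and strictly increasing, $h(u)-h(u')>h(v')-h(v)$.

(ii) Let $\varepsilon\in[0,\pi/q]$ be the distance from $\pi$ to the nearest vertex. If $\varepsilon<\pi/q$, two vertices have the distinct absolute values $\pi-\varepsilon$ and $\pi-2\pi/q+\varepsilon$. Their sum is at least $\pi>2a$, contradicting (i). So $\varepsilon=\pi/q$, which gives $\Sigma_2$ for $q=2$. For $q\geq3$, two vertices have absolute values $\pi-\pi/q$ and $\pi-3\pi/q$. Now (i) forces $2\pi-4\pi/q<2a<\pi$. Hence $q=3$ and $a>\pi/3$, and the polygon is $\Sigma_3$.
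\end{proof}

The case $q=3$ does occur. Take $k=1$ and $c>1$. Then $W(0)-W(2\pi/3)$ is positive at $a=\pi/3$ by (i). As $a\to\pi/2$ it tends to $2h(0)-h(\sqrt3/2)-h(-\sqrt3/2)<0$. A zero in between gives the example of Remark \ref{sporadic}, in which all other potentials are constant by symmetry.

\begin{proof}[Proof of Theorem \ref{rings}]
A class on the axis is a single point, whose position is part of the data. We disregard these classes and identify every other class with its set of angles.

\paragraph{Step 1: The shape of a class.} By Theorem \ref{circle}, each class has the form
\[
D=\{\theta:\ k_D\theta\equiv b_D\pm a_D\},\qquad k_D\geq1,\quad 0\leq a_D<\pi/2 .
\]
Here $a_D=0$ exactly when $D$ is a regular polygon. The data determine $k_D$ and $a_D$. Indeed, a class of odd size is regular. A class of size $2k$ consists of two regular $k$-gons at an offset $\delta\in(0,\pi/k]$, and $V_D(D)$ is a known constant plus $h_k(\cos k\delta)$. By Lemma \ref{periodize} this determines $\delta$.

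On the circle of another class, the potential of a class $B$ is
\begin{equation}\label{VB}
V_B(\theta)=W(k_B\theta-b_B),
\end{equation}
with $W$ as in Lemma \ref{pair} for $k=k_B$ and $a=a_B$. If $B$ is regular, the right side carries an extra factor $1/2$.

\paragraph{Step 2: Classes with different periods.} Let $k_D>k_B$. Write $k_D/k_B=q/q'$ in lowest terms, so that $q>q'\geq1$. We claim that $q'=1$, that $q\in\{2,3\}$, and that
\begin{equation}\label{forced}
D=\{\theta:\ k_B\theta-b_B\in\Sigma_q\}.
\end{equation}
The class $D$ is the union of two regular $k_D$-gons, possibly equal, at offset $2a_D/k_D$. The map $\theta\mapsto k_B\theta-b_B$ sends them onto two regular $q$-gons at offset $2a_Dq'/q$. Since $V_B$ is constant on $D$, Lemma \ref{pair}(ii) shows that $q\in\{2,3\}$ and that both images equal $\Sigma_q$. Their offset is therefore a multiple of $2\pi/q$, that is,
\[
q'a_D\in\pi\ZZ .
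\]
As $q'\leq2$ and $a_D<\pi/2$, we get $a_D=0$.

Suppose $q'=2$, so that $q=3$. Then $a_B>\pi/3$ by Lemma \ref{pair}(ii). But $V_D$ is constant on $B$ as well, and the same argument with the roles exchanged gives $3a_B\in\pi\ZZ$. This is impossible for $a_B\in(\pi/3,\pi/2)$. Hence $q'=1$. Now $D$ has $qk_B$ points and is contained in the right side of \eqref{forced}, which also has $qk_B$ points. This proves the claim.

\paragraph{Step 3: Classes with the smallest $k_D$.} Let $k=\min_Dk_D$, and call a class \emph{basic} if $k_D=k$. By \eqref{forced}, the data and the position of one basic class determine all non-basic classes. It remains to align the basic classes of the two systems.

Suppose first that all basic classes are regular. For two distinct basic classes we have $V_B(D)=h_k(\cos(b_D-b_B))$. So the data determine the Gram matrix of the unit vectors $e^{\ii b_D}$, and hence these vectors up to a common map $b\mapsto\pm b+\beta$. This map is induced by the element $\theta\mapsto\pm\theta+\beta/k$ of $O(2)$.

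Suppose now that some basic class $B$ has $a:=a_B>0$. Rotate both systems so that $b_B=0$. Let $D$ be another basic class, and put $\varphi_{1}=b_D+a_D$ and $\varphi_{2}=b_D-a_D$. The matrix
\[
\begin{pmatrix}h_k(\cos(\varphi_1-a))&h_k(\cos(\varphi_1+a))\\ h_k(\cos(\varphi_2-a))&h_k(\cos(\varphi_2+a))\end{pmatrix}
\]
has finite entries, since $B$ and $D$ are disjoint. Its row sums agree because $V_B$ is constant on $D$, and its column sums agree because $V_D$ is constant on $B$. So its two diagonal entries are equal, as are its two off-diagonal entries. Thus
\[
\cos(\varphi_1-a)=\cos(\varphi_2+a),\qquad\cos(\varphi_1+a)=\cos(\varphi_2-a).
\]
Adding and subtracting, and using $0<a<\pi/2$, we obtain $\varphi_1\equiv-\varphi_2$. Hence $b_D\in\{0,\pi\}$. By \eqref{VB}, these two options give $V_B(D)=W(a_D)$ and $V_B(D)=W(\pi-a_D)$, and these values differ by Lemma \ref{pair}(i). So the data determine $b_D$, and the basic classes of the two systems coincide.
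\end{proof}

\section{Proof of Lemma \ref{rounds}}\label{pfrounds}

\begin{proof}
A colour contains all earlier colours, so the multisets of colours agree in every round up to $T$. For a class $D$ of the first molecule, let $\widetilde D$ be the class of the same colour in the second. The two have the same size.

\paragraph{Claim.} If $U$ is a union of classes of round $t_0$ and $T\geq t_0+|U|$, then one element of $O(2)$ maps each of these classes $D$ onto $\widetilde D$.

The number of classes in $U$ always lies between $1$ and $|U|$. So for some $t$ with $t_0\leq t<t_0+|U|$, no class of round $t$ inside $U$ splits in round $t+1$. All atoms of such a class $D$ have the same colour $c_{t+1}$. Since the multisets agree, all atoms of $\widetilde D$ have this colour too. By \eqref{refine}, these classes and their partners form two ring systems with the same data. The claim now follows from Theorem \ref{rings}.

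If $T\geq n$, apply the claim with $t_0=0$ to the whole molecule. From now on let $T\geq646$, and let $B$ be a class of round $0$ off the axis with $m\leq5$ atoms.

\paragraph{Classes of round $1$ have at most $160$ atoms.} This is clear for classes on the axis or inside $B$. Any other class lies in a level set $\{V_B=v\}$ on a coaxial circle. There $V_B=\sum_{b\in B}u_b^{-1/2}$ with $u_b=\gamma^{-2}(c-\cos(\theta-\theta_b))$. The product
\[
Q=\prod_{\varepsilon\in\{\pm1\}^B}\Big(v-\sum_{b\in B}\varepsilon_bu_b^{-1/2}\Big)
\]
is a polynomial in the variables $1/u_b$. In each of them it has degree $2^{m-1}$ and leading coefficient $\pm1$. Regard $Q$ as a rational function of $\zeta=e^{\ii\theta}$. The function $1/u_b$ has two poles, counted with multiplicity, at $e^{\ii\theta_b}(c\pm\sqrt{c^2-1})$, and different $b$ have no pole in common. So $Q$ has at least one pole and at most $m2^m\leq160$. It therefore has at most $160$ zeros, and it vanishes on the level set.

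\paragraph{Five classes decide.} For a family $\mathcal D$ of classes, let $\Gamma(\mathcal D)$ be the set of elements of $O(2)$ that map each $D\in\mathcal D$ onto $\widetilde D$. This set is empty or a coset of the joint stabilizer of $\mathcal D$. Start with $\mathcal D=\{B\}$, for which $|\Gamma(\mathcal D)|\leq2m\leq10$. As long as adding a class of round $1$ makes $\Gamma(\mathcal D)$ strictly smaller, add such a class. By Lagrange's theorem each addition at least halves $|\Gamma(\mathcal D)|$, so there are at most four additions.

The final family covers at most $5+4\cdot160=645$ atoms. The claim with $t_0=1$ shows that $\Gamma(\mathcal D)$ is not empty. Since no further class makes this set smaller, each of its elements maps every class of round $1$ onto its partner. Colours contain the charges, so the lemma follows.
\end{proof}

\section{Proof of Theorem \ref{main} and Corollary \ref{holder}}\label{pfmain}

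We first show that one scalar channel with generic filters can carry all the information that is needed. This idea appears for analytic activation functions in \cite{Amir,Bravo}. Here complex filter coefficients let the modulus take over that role.

\begin{Lem}\label{channel}
Let $I$ and $\widetilde I$ be disjoint finite sets. Let $A_1,\dots,A_p$ be real matrices indexed by $I\cup\widetilde I$, where $A_1$ is the identity and $A_p$ averages over $I$ and over $\widetilde I$ separately. Let $F^0$ be a positive function on $I\cup\widetilde I$. For $\omega^1,\dots,\omega^N\in\CC^p$ define
\[
u^t=(A_1F^t,\dots,A_pF^t),\qquad F^{t+1}=|\omega^{t+1}\cdot u^t| .
\]
Let $\V_t$ be the set of functions $e\mapsto\phi(u^t_e)$, with $\phi:\R^p\to\R$ arbitrary. For almost all $(\omega^1,\dots,\omega^N)$ the following holds. If $F^N$ has the same mean on $I$ and on $\widetilde I$, then
\begin{enumerate}
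\item[(i)] $A_l\V_{t-1}\subseteq\V_t$ for all $l$ and $1\leq t\leq N$, and in particular $\V_{t-1}\subseteq\V_t$;
\item[(ii)] every function in $\V_{N-1}$ has the same mean on $I$ and on $\widetilde I$.
\end{enumerate}
\end{Lem}

\begin{proof}
Let $\alpha$ be a row of some $A_l$ or a difference of two rows of some $A_l$. Put
\[
\Lambda^t_\alpha(\omega)=\sum_e\alpha_e\,|\omega\cdot u_e^{t-1}|,\qquad\omega\in\CC^p .
\]
This function is continuous. It is real-analytic off finitely many complex hyperplanes, whose complement is connected and dense. So it vanishes identically or only on a null set. By Fubini's theorem, almost all parameters have the property that
\begin{equation}\label{generic}
\Lambda^t_\alpha(\omega^t)=0\quad\Longrightarrow\quad\Lambda^t_\alpha\equiv0
\end{equation}
for all $t$ and all of the finitely many $\alpha$. Fix such parameters. Applying \eqref{generic} to the rows of $A_1$ shows inductively that every $F^t$ is positive.

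Let $\alpha^*$ be the difference of the two distinct rows of $A_p$. If the two means of $F^t$ agree, then $\Lambda^t_{\alpha^*}\equiv0$. Evaluating at $\omega=(1,0,\dots,0)$ shows that the two means of $F^{t-1}$ agree. So the means agree for every $t\leq N$. For fixed $t$, all vectors $u^{t-1}_e$ thus have the same positive last coordinate, and distinct ones are not proportional.

For pairwise non-proportional vectors $v$, the functions $|\omega\cdot v|$ are linearly independent. Indeed, at a point lying on the hyperplane $\omega\cdot v=0$ and on none of the others, exactly one of them fails to be differentiable. Consequently, if $\Lambda^t_\alpha\equiv0$, then $\alpha$ sums to zero over each level set of $u^{t-1}$. In other words, $\alpha$ annihilates $\V_{t-1}$.

For $\alpha=\alpha^*$ and $t=N$ this is (ii). For (i), suppose $u^t_e=u^t_{e'}$ and let $\alpha$ be the difference of rows $e$ and $e'$ of $A_l$. Then $\Lambda^t_\alpha(\omega^t)=0$, so $(A_lH)_e=(A_lH)_{e'}$ for every $H\in\V_{t-1}$. This means that $A_lH$ is a function of $u^t$.
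\end{proof}

\begin{Lem}\label{pivot}
Suppose the atoms of a molecule in $\R^3$ do not lie on one line through the origin. Then there is an atom $x_a\neq0$ such that some circle of positive radius about the axis $\R x_a$ carries between one and five atoms.
\end{Lem}

\begin{proof}
If every sphere about the origin carries at most two atoms, take any $x_a\neq0$ and the circle through any atom off the axis. Otherwise some sphere carries at least three atoms. Their smallest angular distance $\delta$ is less than $\pi$. Let $x_a$ belong to a pair that attains it. The atoms of this sphere at angular distance $\delta$ from $x_a$ lie on a circle about $\R x_a$. If two of them differ by the angle $\varphi$ about the axis, then $\cos^2\delta+\sin^2\delta\cos\varphi\leq\cos\delta$. This gives $\cos\varphi\leq\cos\delta/(1+\cos\delta)<1/2$. So there are at most five of them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
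Let $T=N-4$. Fix two molecules $M,\widetilde M$ with at most $n$ atoms, each with its centroid $|M|^{-1}\sum_ix_i$ at the origin. We first show that for almost every path, equality of the two coefficients implies congruence.

Let $I$ and $\widetilde I$ be the sets of index pairs $(i,j)$ of the two molecules. Let $A_1,\dots,A_5$ be the five maps in \eqref{filter}, acting on each molecule separately. Take a path for which Lemma \ref{channel} applies, with $\omega^0\neq0$, and such that no rescaled diagonal entry equals an off-diagonal entry of either Coulomb matrix. Almost every path qualifies. Assume $S_{\boldsymbol\omega}(M)=S_{\boldsymbol\omega}(\widetilde M)$. Below, an expression such as $Z_i$ or $\lambda_{\max}$ denotes the function on $I\cup\widetilde I$ obtained by evaluating it in the respective molecule. Each $\V_t$ is closed under arbitrary pointwise operations.

\paragraph{Step 1: Cylindrical coordinates.} By the choice of $\omega^0$, the functions $\delta_{ij}$ and $C_{ij}$ lie in $\V_0$. Take row and column averages of $\delta_{ij}$, of $\delta_{ij}C_{ij}$ and of $(1-\delta_{ij})C_{ij}$. This shows that $\V_1$ contains the number of atoms, $Z_i$, $Z_j$ and $d_i$. Hence it contains $r_{ij}$ and $\mathcal L_{ij}$. Applying $A_2$ to $\delta_{ij}$ shows that it also contains $\Lap_{ij}$, and so $\lambda_{\max}=\mathcal L_{ij}/\Lap_{ij}\in\V_1$.

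As in \cite{DR}, distances to the centroid come from averages of squared distances. Let $\sigma^2$ be the mean of $|x_k|^2$. The row, column and total averages of $r_{ij}^2$ are $|x_i|^2+\sigma^2$, $|x_j|^2+\sigma^2$ and $2\sigma^2$. So $|x_i|$, $|x_j|$ and $\langle x_i,x_j\rangle$ lie in $\V_2$.

For $x_j\neq0$, let $c_t(i,j)$ be the colour \eqref{refine} of atom $i$ with respect to the axis $\R x_j$, where
\[
z_i=\langle x_i,x_j\rangle/|x_j|,\qquad\rho_i=(|x_i|^2-z_i^2)^{1/2}.
\]
For $x_j=0$, let $c_t(i,j)$ be a dummy symbol. We have shown that $c_0$ is a function of $u^2$.

\paragraph{Step 2: One round per layer.} Suppose that $t<T$ and that $c_t$ is a function of $u^{t+2}$. For a colour $\kappa$, let $H_{ij}=1/Z_i$ if $c_t(i,j)=\kappa$, and $H_{ij}=0$ otherwise. Then $H\in\V_{t+2}$, and
\begin{equation}\label{potential}
\sum_{k\neq i:\ c_t(k,j)=\kappa}\frac1{r_{ik}}=\frac{d_iH_{ij}-\lambda_{\max}(\Lap H)_{ij}}{Z_i}\ \in\V_{t+3}.
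\end{equation}
So $c_{t+1}$ is a function of $u^{t+3}$. By induction, $c_T$ is a function of $u^{T+2}$. Taking column averages of indicator functions, we see that the multiset of colours $c_T$ in column $j$ is a function of $u^{T+3}_{ij}=u^{N-1}_{ij}$. By Lemma \ref{channel}(ii), every multiset that occurs in a column of $M$ also occurs in a column of $\widetilde M$.

\paragraph{Step 3: Congruence.} Choose an atom $x_a\neq0$ of $M$, using Lemma \ref{pivot} unless $M$ is collinear. Some column $\tilde a$ of $\widetilde M$ has the same multiset of colours as column $a$. Rotate $\widetilde M$ so that the two oriented axes coincide. If $M$ is collinear, the colours $c_0$ already list all positions and charges. Otherwise Lemma \ref{rounds} applies, since $T\geq\min\{n,646\}$. In both cases the molecules are congruent.

\paragraph{Step 4: One choice of paths for all molecules.} We use the dimension count of \cite{DG,Amir}. Fix the two sizes and the two lists of charges. The non-congruent pairs of molecules then form a semi-algebraic set of dimension at most $6n$. The coefficient $S_{\boldsymbol\omega}(M)$ is semi-algebraic in the positions and the path. Let $P$ be the real dimension of the space of paths. By Steps 1--3, the paths that fail to separate a given non-congruent pair form a null set. This set is semi-algebraic, so its dimension is at most $P-1$.

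Consider the set of all tuples consisting of a non-congruent pair and $6n+1$ paths that all fail to separate it. The dimension of a semi-algebraic set is at most that of its base plus the largest dimension of a fibre \cite{BCR}. So this set has dimension at most
\[
6n+(6n+1)(P-1)<(6n+1)P .
\]
Its projection to the paths is therefore a null set. There are only countably many sizes and lists of charges, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{holder}]
Consider symmetric matrices with entries in a fixed compact subinterval of $(0,\infty)$. On this set $\lambda_{\max}(\mathcal L)$ is Lipschitz and bounded below. So $\Psi$ is a Lipschitz function of $C$, and it is invariant under permutations. This gives the upper bound.

The centred molecules in $\mathcal K$ form a compact semi-algebraic set. On pairs of them, $\operatorname{dist}(M,\widetilde M)$ and $\|\Psi(M)-\Psi(\widetilde M)\|$ are continuous semi-algebraic functions with the same zeros, by Theorem \ref{main}. The {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} states that in this situation a power of the first is bounded by a multiple of the second. This is the lower bound.

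By compactness and completeness, every continuous invariant function on $\mathcal K$ is a continuous function of $\Psi$. Gaussians centred in a compact subset of Euclidean space span a dense subspace of its continuous functions \cite{Steinwart}. Apply this to $\Psi(\mathcal K)$.
\end{proof}

\section{Proof of Theorem \ref{limits}}\label{pflimits}

\begin{proof}
(a) Give $M$ the charges $(6,6,7,7)$ and $\widetilde M$ the charges $(6,7,6,7)$. For both, prescribe the off-diagonal entries
\[
C_{12}=C_{34}=\alpha,\qquad C_{13}=C_{24}=\beta,\qquad C_{14}=C_{23}=\gamma,
\]
and hence the distances $r_{ij}=Z_iZ_j/C_{ij}$. By Schoenberg's criterion \cite{Schoenberg}, these are the edge lengths of a non-degenerate tetrahedron if $-\sum_{i\neq j}r_{ij}^2t_it_j>0$ for all $t\neq0$ with $\sum_it_i=0$. For $\alpha=\beta=\gamma=1$ and $\tau_i=Z_i^2t_i$, this form equals $\sum_i\tau_i^2-(\sum_i\tau_i)^2$. By Cauchy--Schwarz,
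\[
\Big(\sum_i\tau_i\Big)^2=\Big(\sum_i\Big(1-\frac{42}{Z_i^2}\Big)\tau_i\Big)^2\leq\Big(\frac2{36}+\frac2{49}\Big)\sum_i\tau_i^2 ,
\]
so the form is positive. Positivity is an open condition and is invariant under scaling. Both molecules therefore exist whenever the ratios of $\alpha,\beta,\gamma$ are close to $1$. Their carbon--carbon distances are $36/\alpha$ and $36/\beta$, so they are not congruent if $\alpha\neq\beta$.

The two molecules have the same Laplacian, and it commutes with the permutation $\pi=(1\,4)(2\,3)$. Their Coulomb matrices $F=C$ and $\widetilde F=\widetilde C$ satisfy
\[
\widetilde F_{ij}=F_{ij}\quad(j=1,4),\qquad\widetilde F_{ij}=F_{\pi(i)\pi(j)}\quad(j=2,3).
\]
This relation is preserved by left multiplication with any $g(\Lap)$, by entrywise functions and by rescaling the diagonal. It implies that the multisets of entries agree.

(b) Place carbon atoms at $\pm v_1,\pm v_2,\pm v_3$, where the $v_l$ are unit vectors. Let their pairwise inner products be $1/4$ in the first molecule and $-1/4$ in the second. Every atom of either molecule has the squared distances $\frac32,\frac32,\frac52,\frac52,4$ to the others. So the input is the same constant signal in both cases. A filter $g(\Lap)$ multiplies a constant signal by $g(0)$, so all later signals agree as well. The shortest distances form two triangles in the first molecule and a hexagon in the second, so the molecules are not congruent.
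\end{proof}

\section{Proof of Theorems \ref{node} and \ref{higher}}\label{pforders}

For real vectors $v\neq\pm v'$, the expression $|\omega\cdot v|^2-|\omega\cdot v'|^2$ is a non-zero real polynomial in $\omega$. So for a fixed pair of molecules and almost all input parameters, the inputs of Section \ref{orders} are positive and determine the real vectors they are built from. In each proof we fix a pair of molecules and show that, for almost every path, equal coefficients imply the asserted equivalence. Step 4 of Appendix \ref{pfmain} then finishes the argument, since pairs of molecules in $\R^d$ with given charges form a set of dimension at most $2dn$.

\begin{proof}[Proof of Theorem \ref{node}]
Apply Lemma \ref{channel} to the two sets of atoms, with the identity, $\mathcal L$ and $\Pi$ as the maps $A_l$. The number of atoms, the degree $d_i$ and the colour $c_0(i)$ are functions of $u^0$. Formula \eqref{potential}, with $\mathcal L$ in place of $\lambda_{\max}\Lap$ and without the index $j$, shows inductively that $c_t$ is a function of $u^t$. By Lemma \ref{channel}(ii), the two molecules have the same size and the same multiset of colours $c_{N-1}$. Since $N-1\geq n$, Lemma \ref{rounds} applies.
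\end{proof}

\begin{proof}[Proof of Theorem \ref{higher}]
Centre both molecules and apply Lemma \ref{channel} to their sets of $k$-tuples. Now $\V_0$ contains all $C_{i_ai_b}$ and $\delta_{i_ai_b}$. Apply Step 1 of Appendix \ref{pfmain} to each pair of indices, obtaining $\lambda_{\max}$ from the first two. This shows that $\V_2$ contains the number of atoms, $\lambda_{\max}$, and the charges, degrees and Gram matrix of $x_{i_1},\dots,x_{i_k}$.

Call $x_{i_2},\dots,x_{i_k}$ the pivots. There are $d-2$ of them. Suppose first that $M$ spans a subspace of dimension at most $d-2$, and choose pivots that span it. The multiset over $i_1$ of charges and Gram matrices determines $M$ up to congruence. It is a function of $u^3$, so by Lemma \ref{channel}(ii) it also occurs in $\widetilde M$. The molecules are then congruent.

Now let $M$ span at least $d-1$ dimensions. Linearly independent pivots span an axis. With the Gram--Schmidt basis of this axis, $z_{i_1}$ and $\rho_{i_1}$ are functions of the Gram matrix. Tuples with dependent pivots receive a dummy colour. Step 2 of Appendix \ref{pfmain} applies with $j=(i_2,\dots,i_k)$. It shows that the multiset of colours $c_{N-4}$ for any independent pivots of $M$ also occurs for some pivots of $\widetilde M$.

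To choose the pivots, take any $d-3$ linearly independent atoms, and let $L$ be their span. Group the atoms by their component in $L$ and their distance to $L$. Each group projects injectively to a sphere about the origin of $L^\perp\cong\R^3$, and the projected atoms do not all lie on one line through the origin. The proof of Lemma \ref{pivot}, with these groups in place of the spheres, provides a last pivot outside $L$ for which some class of round $0$ lies off the axis and has at most five atoms. After the two axes and their bases are aligned by an orthogonal map, Lemma \ref{rounds} shows that the molecules are congruent.
\end{proof}

\end{document}
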